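\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\C{{\mathcal C}}
\def\one{{\bf 1}}
\def\zero{{\bf 0}}
\def\eps{\varepsilon}
\def\ph{\varphi}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\title{Sharp phase transition and avalanche exponents\\ for systems of spiking neurons with fast membrane decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite networks of excitatory neurons whose spiking rate is a smooth, strictly increasing function of the membrane potential. A neuron is reset when it spikes, and synaptic inputs saturate at a reversal potential. Potentials decay at rate $\mu$ and are erased by leak events at rate $\gamma$. Because of the reset, the potentials do not form an attractive process. We prove that the spike trains are nevertheless stochastically monotone, on every network of bounded degree, once $\mu$ exceeds a constant depending only on the rate function. Hence there is a single critical leak rate $\gamma_c$. Under an additional concavity assumption, the transition on $\Z^d$ is sharp. For $d\ge5$ and sufficiently spread-out synapses of sufficient total weight, it is continuous, and the size and duration of critical avalanches have tails of order $n^{-1/2}$ and $t^{-1}$. These are the cumulative forms of the neuronal avalanche exponents $3/2$ and $2$.
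\end{abstract}

\section{Introduction}

This article is about infinite networks of spiking neurons in which the spiking rate grows with the accumulated input. Our aim is to show that such a network has a critical point, and to describe what happens there.

Here is an informal description of the model. Every neuron has a membrane potential between the resting value $0$ and the reversal value $1$. At potential $x$ it spikes at rate $\ph(x)$. A spike brings the neuron back to rest and moves each postsynaptic neuron a fixed fraction of the way towards $1$. Potential is lost in two ways: continuously at rate $\mu$, and all at once at the times of a Poisson process of rate $\gamma$.

A neuron therefore forgets everything that preceded its last spike. This memory of variable length, the defining feature of the models of \citet{GL13}, is also the main obstacle. A neuron with a higher potential tends to be reset earlier, so the dynamics does not preserve the order of the potentials. Without monotonicity, survival for small $\gamma$ and extinction for large $\gamma$ do not produce a critical value.

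\citet{FGGL} proved that a critical value exists on $\Z$ when all neurons with positive potential spike at the same rate. In that case only two states per neuron matter, and the system is additive and has a dual. Their result was followed by work on metastability \citep{Andre,AP} and on trees \citep{Nasc}, again with a two-valued rate. Linear and sigmoid rates on lattices were explored numerically by \citet{RNA}. Graded rates have been treated rigorously under mean-field interaction, for instance by \citet{LM}, who point out that the duality technique is not available there.

Much of the interest in the critical point comes from the cortical avalanches recorded by \citet{BP}, whose sizes and durations follow power laws with exponents close to $3/2$ and $2$. For stochastic spiking networks, critical exponents have been derived by mean-field calculations, simulations and non-rigorous renormalization \citep{Brochini,Brinkman}. Exact avalanche laws are known for certain finite networks without leak \citep{SEK}. We know of no earlier proof of these exponents for a spatially extended system of leaky neurons with reset.

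We prove three results, all for $\mu$ larger than a constant that depends only on $\ph$. First, on any network of bounded degree the set of spikes is stochastically monotone in the initial potentials and in $\gamma$, so a critical value $\gamma_c$ exists (Theorem \ref{theo:1}). Second, under a concavity assumption on $\ph$, the transition on $\Z^d$ is sharp in every dimension. Infinite avalanches and stationary activity appear at the same point, and above it activity decays exponentially (Theorem \ref{theo:2}). Third, under the same assumption, for $d\ge5$ and sufficiently strong and spread-out synapses, we obtain the avalanche exponents, together with those of the firing rate, the survival probability and the mean avalanche size (Theorem \ref{theo:3}).

The proofs start from the observation that the reset can be put to use. The effect of transmitting a spike does not depend on the state of the neuron that emitted it, because that state has just been erased. As a consequence, the whole network depends on the past inputs of a neuron only through the \emph{mean} firing rate of that neuron in isolation. If this mean rate is an increasing function of the inputs, then so is the expectation of every increasing functional of the spike trains, and the same is true of submodularity (Proposition \ref{prop:transfer}). These two properties replace additivity. A principle of the same local-to-global kind was proved by \citet{MR} for irreversible influence processes, by a different method.

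For sharpness we derive differential inequalities in the spirit of \citet{AB} and \citet{BG}, using martingales and two independent replicas in place of a percolation structure. Mean-field exponents for the contact process were obtained by the lace expansion \citep{Sakai,HS}. We use instead a short bootstrap on an approximate semigroup property. Other approaches to high-dimensional models that avoid the lace expansion can be found in \citet{DMPS} and \citet{BR}. In the last step we borrow the entropy method of \citet{DM} and \citet{Hutch}, and a recursion of \citet{KN} and \citet{HH}.

Section \ref{sec:def} contains the model and the theorems. Section \ref{sec:aux} studies one isolated neuron and transfers its properties to the network. Theorems \ref{theo:1} and \ref{theo:2} are proved in Section \ref{sec:sharp}, and Theorem \ref{theo:3} in Section \ref{sec:exp}. Section \ref{sec:disc} shows that monotonicity fails without decay, and extends it to additive synapses.

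\section{Definitions and main results}\label{sec:def}

Let $I$ be a countable set of neurons, and let $w_{ij}\in[0,1]$ be the weight of the synapse from $i$ to $j$. We suppose that $w_{ii}=0$ and that the numbers of presynaptic and postsynaptic neurons are uniformly bounded. For $x,y\in[0,1]$ put
$$x\oplus y=x+y-xy .$$
This operation is commutative and associative, and it acts coordinatewise on configurations $\xi\in[0,1]^I$. Let $\xi^i$ be $\xi$ with its $i$th coordinate set to $0$, let $\sigma_i=(w_{ij})_{j\in I}$, and let $e_i$ be the indicator function of $\{i\}$. The potentials $X_t=(X_t(i))_{i\in I}$ form the Markov process with generator
\begin{equation}\label{eq:gen}
Lh(\xi)=\sum_{i\in I}\Big\{-\mu\xi_i\partial_ih(\xi)+\gamma\big[h(\xi^i)-h(\xi)\big]+\ph(\xi_i)\big[h(\xi^i\oplus\sigma_i)-h(\xi)\big]\Big\}.
\end{equation}

\begin{ass}\label{ass:1}
$\ph\in C^3([0,1])$, $\ph(0)=0$ and $\ph'>0$ on $[0,1]$.
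\end{ass}

\begin{ass}\label{ass:2}
$(1-x)\ph''(x)<\ph'(x)$ for all $x\in[0,1]$.
\end{ass}

To construct the process, give each neuron a Poisson process of leak marks of rate $\gamma$, and a Poisson process of proposals of rate $\ph(1)$ with labels uniform in $[0,\ph(1)]$. A proposal at $(i,t)$ is a spike if its label is at most $\ph(X_{t-}(i))$. Up to a finite time, each neuron is influenced by finitely many marks. So the process is well defined, is Feller, and is the local limit of its restrictions to finite sets of neurons. We write $N$ for the point process of spikes on $I\times[0,\infty)$. A function $F(N)$ is \emph{local} if it is bounded, measurable, and depends on finitely many neurons during a bounded time. It is \emph{increasing} if adding a spike never decreases it.

\begin{rem}
The rule $x\mapsto x+w(1-x)$ is the usual description of a synapse with a reversal potential \citep{Tuckwell}. If $\mu=0$ and all nonzero weights equal $w$, a neuron that has received $n$ spikes since its last reset has rate $\ph(1-(1-w)^n)$. This is a model of the class defined by \citet{FGGL}, and their theorem concerns $w=1$. Assumption \ref{ass:2} says that $u\mapsto\ph(1-e^{-u})$ has negative second derivative, so that successive inputs have diminishing effect. It holds for every concave $\ph$ satisfying Assumption \ref{ass:1}, including $\ph(x)=x$.
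\end{rem}

The process is not attractive. Indeed, for a neuron without input, $\P(X_t>0)$ is a strictly \emph{decreasing} function of $X_0\in(0,1]$. Our first result shows that the spike trains behave better.

\begin{theo}\label{theo:1}
Under Assumption \ref{ass:1} there is $\mu_0=\mu_0(\ph)$ such that the following holds for all $\mu\ge\mu_0$ and every network as above. For every increasing local $F$, $\E_\xi F(N)$ is nondecreasing in $\xi$ and nonincreasing in $\gamma$. Moreover, there is $\gamma_c\in[0,\infty)$ such that
\begin{enumerate}
\item for $\gamma>\gamma_c$, $X_t$ converges in law to $\zero$ from every initial configuration;
\item for $\gamma<\gamma_c$, there is an invariant probability measure other than $\delta_\zero$.
\end{enumerate}
\end{theo}

The condition $\mu\ge\mu_0$ asks that the membrane time constant be short compared with the typical interval between two spikes of one neuron. It does not restrict the strength of the interaction.

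For the other two results we take $I=\Z^d$ and
\begin{equation}\label{eq:box}
w_{ij}=w(j-i),\qquad w(z)=\frac W\Delta\,1_{\{0<|z|_\infty\le R\}},\qquad \Delta=(2R+1)^d-1,\quad 0<W\le\Delta .
\end{equation}
An \emph{avalanche} is the process started from $e_0$. Its size $S$ is the total number of spikes, and its duration $\zeta$ is the supremum of the spiking times. We put
$$\chi(\gamma)=\E_{e_0}S,\qquad\theta(\gamma)=\P_{e_0}(S=\infty),\qquad\rho_t(\gamma)=\E_\one\ph(X_t(0)),\qquad\rho(\gamma)=\lim_{t\to\infty}\rho_t(\gamma).$$

\begin{theo}\label{theo:2}
Under Assumptions \ref{ass:1} and \ref{ass:2}, $\mu_0(\ph)$ can be chosen so that the following holds for $\mu\ge\mu_0$, all $d\ge1$ and all weights \eqref{eq:box}.
\begin{enumerate}
\item If $\gamma>\gamma_c$, then $\chi(\gamma)<\infty$ and $\rho_t(\gamma)$ decays exponentially. From any initial configuration, each neuron almost surely spikes finitely many times.
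\item There is $c>0$ such that $\theta(\gamma)\ge c(\gamma_c-\gamma)$ and $\rho(\gamma)\ge c(\gamma_c-\gamma)$ for all $\gamma<\gamma_c$. For such $\gamma$, starting from $\one$, each neuron spikes infinitely often with positive probability.
\item If $W\ge W_0(\ph,\mu,d)$, then $\gamma_c>0$.
\end{enumerate}
\end{theo}

We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

\begin{theo}\label{theo:3}
In the setting of Theorem \ref{theo:2}, let $d\ge5$, $W\ph'(0)>\mu$ and $R\ge R_0(\ph,\mu,d,W)$. Then $\gamma_c>0$. At $\gamma=\gamma_c$, for $n,t\ge1$,
$$\P_{e_0}(S\ge n)\asymp n^{-1/2},\qquad\P_{e_0}(\zeta>t)\asymp t^{-1},\qquad\rho_t\asymp t^{-1}.$$
Moreover $\chi(\gamma)\asymp(\gamma-\gamma_c)^{-1}$ as $\gamma\downarrow\gamma_c$, and $\theta(\gamma)\asymp\rho(\gamma)\asymp\gamma_c-\gamma$ as $\gamma\uparrow\gamma_c$.
\end{theo}

\section{An isolated neuron and its mean response}\label{sec:aux}

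A \emph{kick} of strength $w\in[0,1]$ at time $s$ replaces the potential $x$ by $x\oplus w$. An \emph{input} $a$ is a finite list of kicks. Consider a single neuron that starts at rest, receives the input $a$, and decays, leaks and spikes as in \eqref{eq:gen}. Its \emph{mean response} is
$$\lambda(t;a)=\E\,\ph(X_t).$$
An initial potential is a kick at time $0$. For a kick $\alpha$, write $\nabla_\alpha f(a)=f(a+\alpha)-f(a)$. We are interested in two properties, required for all $t,a,\alpha,\beta$:
$$\text{(M)}\quad\nabla_\alpha\lambda(t;a)\ge0,\qquad\qquad\text{(S)}\quad\nabla_\alpha\nabla_\beta\lambda(t;a)\le0 .$$

Let $\C_K$ be the set of $f\in C^1([0,1])$ such that $0\le f'(x)\le e^{K|x-y|}f'(y)$ for all $x,y$. This convex cone contains the constants and is stable under $f\mapsto f(\cdot\oplus w)$. By the Arzel\`a--Ascoli theorem, a pointwise convergent sequence in $\C_K$ converges in $C^1$ to an element of $\C_K$.

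\begin{lem}\label{lem:one}
Under Assumption \ref{ass:1} there are $K$ and $\mu_0$, depending only on $\ph$, such that for $\mu\ge\mu_0$, $\gamma\ge0$, $s\le t$ and any input, the function $x\mapsto\E[\ph(X_t)\mid X_s=x]$ belongs to $\C_K$. In particular (M) holds. If Assumption \ref{ass:2} also holds, $\mu_0$ can be chosen so that (S) holds.
\end{lem}

\begin{proof}
By continuity we may suppose that all kicks have strength in $(0,1)$. Paths are right-continuous. Let $\psi\in C^2$ with $\psi'>0$, and put $f_s(x)=\E[\psi(X_t)\mid X_s=x]$. For $u\ge s$, let $x_u$ be the potential at time $u$ if no reset occurs. It is an affine function of $x$, with slope $0<p_u\le e^{-\mu(u-s)}$. Conditioning on the first reset,
$$f_s(x)=\psi(x_t)e^{-\int_s^t(\gamma+\ph(x_r))dr}+\int_s^t(\gamma+\ph(x_u))e^{-\int_s^u(\gamma+\ph(x_r))dr}f_u(0)\,du .$$
So $f_s$ is as smooth as $\psi$, up to order three, and its derivatives are continuous in $s$ between kicks. Also, $u\mapsto f_u(x_u)$ is continuous, with derivative $(\gamma+\ph(x_u))(f_u(x_u)-f_u(0))$ between kicks.

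As long as $f_u'>0$, define
$$q_u=f_u''/f_u',\qquad r_u=(f_u-f_u(0))/f_u',\qquad V_u=\ph+\ph'r_u .$$
Differentiating in $x$ shows that $y_u=p_uf_u'(x_u)$ solves $\dot y_u=(\gamma+V_u(x_u))y_u$. Hence
$$f_s'(x)=p_t\psi'(x_t)\exp\Big(-\int_s^t(\gamma+V_u(x_u))\,du\Big).$$
Taking logarithmic derivatives,
\begin{equation}\label{eq:q}
q_s(x)=p_tq_t(x_t)-\int_s^tp_uV_u'(x_u)\,du,\qquad q_s'(x)=p_t^2q_t'(x_t)-\int_s^tp_u^2V_u''(x_u)\,du,
\end{equation}
where $q_t=\psi''/\psi'$, and the second identity requires $\psi\in C^3$.

We have $r_u(0)=0$ and $r_u'=1-q_ur_u$. So a bound $\|q_u\|_\infty\le K_1+1$ bounds $V_u$ and $V_u'$ by a constant $C(\ph,K_1)$. If also $\|q_u'\|_\infty\le K_1+1$, the same is true of $V_u''$. The integrals in \eqref{eq:q} are then at most $C(\ph,K_1)/\mu$. Crossing a kick backwards replaces $q$ by $(1-w)q(\cdot\oplus w)$, which preserves these bounds. A continuity argument, backwards from $s=t$, now gives the following.

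\smallskip
$(*)$ \emph{Let $\eta\in(0,1/2)$ and $\mu\ge C(\ph,K_1)/\eta$. If $\|q_t\|_\infty\le K_1$, then $f_s'>0$ and $|q_s(x)-p_tq_t(x_t)|\le\eta$ for all $s,x$. If moreover $\|q_t'\|_\infty\le K_1$, then $\|q_s'\|_\infty\le K_1+1$.}
\smallskip

With $\psi=\ph$ and $K=K_1+1$, this proves the first assertion.

Under Assumption \ref{ass:2}, choose $\eta$ such that $(1-x)\ph''/\ph'\le1-2\eta$. Let $\beta$ be the later of the two kicks in (S), with time $s\le t$ and strength $w$. Write $f=f_s$ and $q=q_s$ for the functions associated with $\ph$. Since $(1-x)p_t\le1-x_t$, $(*)$ gives $(1-x)q(x)\le1-\eta$. Therefore $\psi_0(x)=-(1-x)f'(x)$ satisfies
$$\psi_0'=f'\cdot\big(1-(1-x)q\big)>0,\qquad|\psi_0''|\le K_2\psi_0',$$
with $K_2$ depending only on $\ph$. The function
$$\psi(x):=f(x)-f(x\oplus w)=\int_0^w\psi_0(x\oplus v)\frac{dv}{1-v}$$
then also satisfies $\psi'>0$ and $|\psi''|\le K_2\psi'$. Now $-\nabla_\beta\lambda(t;a)=\E\psi(X_s)$. For $\mu$ large, $(*)$ applied to $\psi$ shows that the earlier kick $\alpha$ can only increase this quantity. This is (S).
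\end{proof}

We now pass to networks. A function $F$ of finite spike configurations is \emph{submodular} if, for every spike $p$, $F(N+\delta_p)-F(N)$ is nonincreasing in $N$.

\begin{prop}\label{prop:transfer}
Consider a finite network, whose weights may depend on time. It starts at rest and receives a finite list $a=(a_i)_{i\in I}$ of external kicks. Let $F$ be a bounded increasing function of the spikes in $[0,T]$, and put $H(F;a)=\E F(N)$.
\begin{enumerate}
\item Under (M), $\nabla_\alpha H\ge0$ for every kick $\alpha$. As a function of the initial potential of any one neuron, $H$ is a constant plus a positive mixture of mean responses.
\item Under (M) and (S), if $F$ is also submodular, then $\nabla_\alpha\nabla_\beta H\le0$ for all kicks $\alpha,\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
Call a neuron \emph{muted} if its spikes reset it but are neither transmitted nor recorded in $N$. Let $H_t(F;a)$ be the expectation of $F$ when all neurons are muted up to time $t$. Thus $H_0=H$. Define
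$$b_{i,u}(F;a)=H_u\big(F(\delta_{(i,u)}+\cdot);\,a^\circ+\sigma\big)-H_u(F;a^\circ).$$
Here $a^\circ$ is $a$ without the kicks to $i$ up to time $u$, and $\sigma$ is the list of kicks produced by a spike of $i$ at time $u$. So $b_{i,u}$ is the gain from transmitting and recording that spike. The neuron $i$ is at rest at time $u$ in both terms, and \emph{$b_{i,u}$ does not depend on its earlier inputs}. Adding the kicks of $\sigma$ one at a time,
\begin{equation}\label{eq:b}
b_{i,u}(F;a)=H_u\big(F(\delta_{(i,u)}+\cdot)-F;a^\circ\big)+\sum_k\nabla_{\alpha_k}H_u\big(F(\delta_{(i,u)}+\cdot);a^\circ+\alpha_1+\dots+\alpha_{k-1}\big),
\end{equation}
with at most $|I|$ kicks $\alpha_k$, all at time $u$.

Fix $t$ and $J\subset I$. Under $\P^J$, all neurons are muted up to time $t$, and those of $J$ remain muted afterwards. For $u\ge t$, let $F^u=F(N^u+\cdot)$, where $N^u$ consists of the spikes recorded up to time $u$. Define a random list $a^u$ as follows. For $k\in J$, add to $a_k$ the kicks that $k$ has received from $N^u$. For $k\notin J$, replace the kicks up to time $u$ by one kick of strength $X_u(k)$ at time $u$. We claim that, for $t\le t'\le T$,
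\begin{equation}\label{eq:mute}
H_t(F;a)=\E^JH_{t'}(F^{t'};a^{t'})+\sum_{i\in J}\int_t^{t'}\E^J\big[\lambda(u;a_i^u)\,b_{i,u}(F^u;a^u)\big]\,du .
\end{equation}
Consider the system in which only the first $n$ spikes of $J$ during $(t,t']$ are muted. For $n=0$ the expectation of $F$ is the left side. As $n\to\infty$ it tends to the first term on the right. The difference between $n-1$ and $n$ is the expected gain from transmitting and recording the $n$th spike, all later spikes being transmitted. Sum over $n$, and replace the spikes of $i\in J$ by their compensator $\ph(X_u(i))du$. Given the history of $I\setminus J$ up to time $u$, the neurons of $J$ are independent isolated neurons with inputs $a_k^u$. The gain does not involve the state of $i$, so the conditional expectation of the product factorizes. This proves \eqref{eq:mute}.

An extra kick to a neuron of $J$ changes nothing outside $J$ under $\P^J$. Its only effect in \eqref{eq:mute} is that it is appended to $a^u$.

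\emph{Item 1.} Let $\alpha$ be a kick to $i$ at a time at most $t$. Take $J=\{i\}$ and $t'=T$. The first term of \eqref{eq:mute} does not depend on $\alpha$, so
$$\nabla_\alpha H_t=\int_t^T\E^J[\nabla_\alpha\lambda\cdot b_{i,u}]\,du,\qquad0\le\nabla_\alpha\lambda\le\|\ph\|_\infty .$$
Let $n(t)\le1$ be the supremum of the negative part of $\nabla_\alpha H_t(F;a)$, over all such $\alpha$, all $a$, and all increasing $F$ with values in $[0,1]$. The first term of \eqref{eq:b} is nonnegative, so $b_{i,u}\ge-|I|\,n(u)$. By induction, $n(t)\le(\|\ph\|_\infty|I|(T-t))^k/k!$ for every $k$. Hence $n\equiv0$ and $b_{i,u}\ge0$. The statement about mixtures is now \eqref{eq:mute} with $t=0$. For a kick later than $t$, apply the Markov property at the time of the kick.

\emph{Item 2.} Suppose first that both kicks occur by time $t$, and take $t'=T$. If they hit the same neuron $i$, then $J=\{i\}$ gives the integrand $\nabla_\alpha\nabla_\beta\lambda\cdot b_{i,u}\le0$. If $\alpha$ hits $i$ and $\beta$ hits $j\ne i$, then $J=\{i,j\}$ gives
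$$\nabla_\alpha\nabla_\beta H_t=\int_t^T\E^J\big[\nabla_\alpha\lambda(u;a_i^u)\,\nabla_\beta b_{i,u}+\nabla_\beta\lambda(u;a_j^u)\,\nabla_\alpha b_{j,u}\big]du .$$
Apply $\nabla_\beta$ to \eqref{eq:b}. The first term is nonpositive by Item 1, since $F(\delta_{(i,u)}+\cdot)-F$ is nonincreasing. The others are second differences of $H_u$ for an increasing submodular function. The same holds for $\nabla_\alpha b_{j,u}$. The iteration used above, applied to the positive parts of second differences, shows that these positive parts vanish.

Next let $\alpha$ hit $i$ by time $t$, and let $\beta$ occur at a time $t'>t$. Use \eqref{eq:mute} with this $t'$ and $J=\{i\}$. The second difference of the first term is nonpositive by the case just treated. The integrand is $\nabla_\alpha\lambda\cdot\nabla_\beta b_{i,u}$, and the same iteration applies on $[t,t']$. The general case follows by the Markov property at the earlier kick.
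\end{proof}

For the rest of this section, Assumptions \ref{ass:1} and \ref{ass:2} hold and $\mu\ge\mu_0\ge1$. Constants depend only on $\ph$, $\mu$ and an upper bound for $\gamma$.

\begin{defin}
A function $h$ on $[0,1]^I$ is \emph{regular} if it belongs to $\C_K$ in each coordinate, and if $h(\xi\oplus\xi')-h(\xi)$ is nonincreasing in $\xi$ for every $\xi'$.
\end{defin}

Regularity is preserved by pointwise limits. By Lemma \ref{lem:one} and Proposition \ref{prop:transfer}, $\xi\mapsto\E_\xi F(N)$ is regular whenever $F$ is local, increasing and submodular. Bounded increasing concave functions of a spike count are increasing and submodular. It follows that $\P_\xi(\zeta>t)$, $1-\E_\xi e^{-\eps S}$ and
\begin{equation}\label{eq:h}
h_{t,y}(\xi):=\E_\xi\ph(X_t(y))=\lim_{s\downarrow0}s^{-1}\P_\xi\big(y\text{ spikes in }(t,t+s]\big)
\end{equation}
are regular. We shall use the differences
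$$U_ih(\xi)=h(\xi)-h(\xi^i),\qquad D_ih(\xi)=h(\xi\oplus e_i)-h(\xi^i),\qquad B_ih(\xi)=h(\xi^i\oplus\sigma_i)-h(\xi^i).$$
For regular $h$ they are nonnegative, and $D_ih$ and $B_ih$ are nonincreasing in $\xi$. By the definition of $\C_K$ and by \eqref{eq:gen},
\begin{equation}\label{eq:UB}
U_ih\asymp\xi_iD_ih\asymp\xi_i\partial_ih,\qquad\sum_i\ph(\xi_i)B_ih\le Lh+C\sum_iU_ih .
\end{equation}
A continuous regular function has continuous partial derivatives. We apply Dynkin's formula only to functions with summable gradient, or along finitely supported configurations.

The next lemma compares one network with the superposition of two independent ones.

\begin{lem}\label{lem:rep}
After increasing $\mu_0(\ph)$ if necessary, the following holds. Let $h_t(\xi)=\E_\xi\psi(X_t(y))$ be regular for all $t\ge0$, with $\psi(0)=0$. Let $X,Y$ be independent copies of the process, started from $\xi,\xi'$. Then
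\begin{equation}\label{eq:rep}
h_t(\xi)+h_t(\xi')-h_t(\xi\oplus\xi')=\mathcal E+\int_0^t\sum_z\E\,\mathcal E_z(s)\,ds,
\end{equation}
where $0\le\mathcal E\le C\,\E X_t(y)\,\E Y_t(y)$ and
$$X_s(z)Y_s(z)\,D_zh_{t-s}(X_s\oplus Y_s)\le\mathcal E_z(s)\le CX_s(z)Y_s(z)\,(D_z+B_z)h_{t-s}(X_s\oplus Y_s).$$
\end{lem}

\begin{proof}
For a regular function $f$ of one variable, put $[f](x,x')=f(x)+f(x')-f(0)-f(x\oplus x')$. Then
$$0\le[f](x,x')=\int_0^x\big(f'(v)-(1-x')f'(v\oplus x')\big)dv\le C_K\,xx'\,(f(1)-f(0)).$$
Take $\mathcal E=\E\,[\psi](X_t(y),Y_t(y))$, and differentiate $\E h_{t-s}(X_s\oplus Y_s)$ in $s$. This gives \eqref{eq:rep}, where $\mathcal E_z$ is the contribution of site $z$ to the generator of the pair, minus its contribution to $L$ at the superposed configuration.

To compute it, write $x=X_s(z)$ and $x'=Y_s(z)$. Let $f$ and $f^+$ be $h_{t-s}$ at $X_s\oplus Y_s$ and at $X_s\oplus Y_s\oplus\sigma_z$, viewed as functions of coordinate $z$. Then
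\begin{align*}
\mathcal E_z={}&\mu xx'f'(x\oplus x')+\gamma[f](x,x')+[\ph](x,x')\big(f^+(0)-f(x\oplus x')\big)\\
&+\ph(x)\big(f^+(x')-f^+(0)\big)+\ph(x')\big(f^+(x)-f^+(0)\big).
\end{align*}
We have $-D_zh\le f^+(0)-f(x\oplus x')\le B_zh$ and $0\le f^+(x)-f^+(0)\le CxD_zh$. This gives the upper bound. Only the third term can be negative, so $\mathcal E_z\ge(\mu e^{-K}-C_K\ph(1))xx'D_zh$. Since $K$ does not depend on $\mu$, the lower bound holds for $\mu$ large.
\end{proof}

\section{Proofs of Theorems \ref{theo:1} and \ref{theo:2}}\label{sec:sharp}

\begin{proof}[Proof of Theorem \ref{theo:1}]
It is enough to prove monotonicity on finite networks. Monotonicity in $\xi$ follows from Lemma \ref{lem:one} and Item 1 of Proposition \ref{prop:transfer}. For $\gamma'>\gamma$, add independent leak marks of rate $\gamma'-\gamma$, and execute only the first $n$ of them. By the Markov property at the $n$th mark and monotonicity in $\xi$, the expectation of $F$ is nonincreasing in $n$. Let $n\to\infty$.

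By \eqref{eq:h}, $h_{t,i}(\xi)$ is monotone in $\xi$ and $\gamma$. Hence $h_{t,i}(\one)$ is nonincreasing in $t$. Let $\gamma_c$ be the infimum of those $\gamma$ for which it tends to $0$ for every $i$. This infimum is finite because
\begin{equation}\label{eq:linear}
\frac d{dt}\E X_t(i)\le-(\mu+\gamma)\E X_t(i)+\|\ph'\|_\infty\sum_jw_{ji}\E X_t(j).
\end{equation}
For $\gamma>\gamma_c$ we have $h_{t,i}(\xi)\le h_{t,i}(\one)\to0$. For $\gamma<\gamma_c$, any limit point of the time averages of the law of $X_t$ under $\P_\one$ is invariant, and gives positive mean to some $\ph(\xi_i)$.
\end{proof}

From now until the end of Section \ref{sec:exp} we work in the setting of Theorem \ref{theo:2}. Note that $\sigma_0=w$. Put $\nu=\mu+\gamma$ and $\bar\gamma=W\|\ph'\|_\infty$. Define
$$k_t(y)=\frac{\partial_0h_{t,y}(\zero)}{\ph'(0)},\qquad G_t(y)=h_{t,y}(w),\qquad m_t=\|k_t\|_1,\qquad g_t=\|G_t\|_1 .$$
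Thus $k_t$ is the linear response of the resting network, and $G_t$ is its response to one spike. Both are nonincreasing in $\gamma$. Conditioning on the first spike,
\begin{equation}\label{eq:kG}
k_t=e^{-\nu t}e_0+\int_0^te^{-\nu u}G_{t-u}\,du .
\end{equation}
So $k_t$ is continuous in $(t,\gamma)$ as an element of $\ell^1$, and \eqref{eq:linear} gives $m_t\le e^{(\bar\gamma-\nu)t}$. Regularity and the Markov property give
\begin{equation}\label{eq:sub}
h_{t,y}(xe_i)\asymp x\,k_t(y-i),\qquad\E_\xi X_t\le C\,\xi*k_t,\qquad k_{t+s}\le C_1\,k_t*k_s,
\end{equation}
with constants that depend only on $\ph$, and $C_1\ge1$.

In particular $\chi\asymp\int_0^\infty m_t\,dt$. This is finite if and only if $C_1m_t<1$ for some $t$, and then $m_t$ decays exponentially. The condition is open in $\gamma$. Let $\gamma_*=\inf\{\gamma\ge0:\chi(\gamma)<\infty\}$. Then $\gamma_*<\bar\gamma$, and
\begin{equation}\label{eq:mlow}
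\text{if }\gamma_*>0,\text{ then }m_t\ge1/C_1\text{ for all }t\ge0\text{ and all }\gamma\le\gamma_* .
\end{equation}
We shall show that $\gamma_*=\gamma_c$, using the following lemma.

\begin{lem}\label{lem:AB}
Let $M(\gamma,\eps)$, defined for $\gamma\in[0,\gamma_*]$ and $\eps\in(0,1]$, be positive, bounded, nonincreasing in $\gamma$ and nondecreasing in $\eps$. Suppose that $M(\gamma_*,\eps)/\eps\to\infty$ as $\eps\to0$, and that for $\gamma_1<\gamma_2$ and $\eps\le1/2$,
\begin{equation}\label{eq:AB}
\int_{\gamma_1}^{\gamma_2}\Big(2-\frac{M(\gamma,2\eps)}{M(\gamma,\eps)}\Big)_+d\gamma\le CM(\gamma_1,\eps).
\end{equation}
Then $M(\gamma,0+)\ge C^{-1}(\gamma_*-\gamma)\log2$.
\end{lem}

\begin{proof}
For $r\ge1$ we have $\log(2/r)\le(2-r)_+$. Summing \eqref{eq:AB} over $\eps=2^{-1},\dots,2^{-n}$ gives
$$(\gamma_2-\gamma_1)\log\big(2^nM(\gamma_2,2^{-n})/\sup M\big)\le C\sum_{j\le n}M(\gamma_1,2^{-j}).$$
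With $\gamma_2=\gamma_*$, this shows that $\sum_jM(\gamma',2^{-j})=\infty$ for every $\gamma'<\gamma_*$. Hence $M(\gamma',2^{-n})\ge n^{-2}$ for infinitely many $n$. Use the inequality again with $\gamma_1=\gamma<\gamma_2=\gamma'$, divide by $n$, and let $n\to\infty$ along these values. We get $(\gamma'-\gamma)\log2\le CM(\gamma,0+)$. Let $\gamma'\uparrow\gamma_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2}]
For $\gamma>\gamma_*$, the bound $h_{t,y}(\xi)\le\rho_t\le Cm_t$ gives all the conclusions of Item 1. In particular $\gamma_c\le\gamma_*$. In Steps 1 and 2 we may suppose that $\gamma_*>0$, so that $\chi(\gamma_*)=\infty$.

\emph{Step 1: avalanches.} Let $u(\xi)=\E_\xi e^{-\eps S}$, $h=1-u$ and $M(\gamma,\eps)=h(e_0)$. Then $M(\gamma,0+)=\theta(\gamma)$ and $M/\eps\to\chi$. Let $S_t$ be the number of spikes up to time $t$. The martingale $e^{-\eps S_t}u(X_t)$ converges to $e^{-\eps S}$. Up to the factor $e^{-\eps S_{t-}}$, it jumps by $U_ih$ when $i$ leaks and by $U_ih-\tilde B_i$ when $i$ spikes, where
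$$\tilde B_i(\xi)=B_ih(\xi)+(1-e^{-\eps})u(\xi^i\oplus\sigma_i).$$
By regularity, $U_ih\le M$ and $0\le\tilde B_i\le\tilde B_0(\zero)=1-e^{-\eps}u(w)$. This last quantity equals $M/\P_{e_0}(S\ge1)\le CM$. Since the drift vanishes, $\sum_i\ph(\xi_i)\tilde B_i\le C\sum_iU_ih$, as in \eqref{eq:UB}. Computing the variance of $e^{-\eps S}$ from the jumps, we obtain
$$2M(\gamma,\eps)-M(\gamma,2\eps)-M(\gamma,\eps)^2\le CM(\gamma,\eps)\,\E_{e_0}\int_0^\infty e^{-\eps S_t}\sum_iU_ih(X_t)\,dt .$$
The last expectation equals $-\partial_\gamma M$. Indeed, for finitely supported $\xi$, Dynkin's formula gives
$$u^{\gamma}(\xi)-u^{\gamma'}(\xi)=(\gamma-\gamma')\,\E^\gamma_\xi\int_0^\infty e^{-\eps S_t}\sum_iU_ih^{\gamma'}(X_t)\,dt .$$
Dominated convergence applies as $\gamma'\to\gamma$, because $U_ih\le C\ph(\xi_i)$ and $\E\int_0^\infty e^{-\eps S_t}\|\ph(X_t)\|_1dt\le(1-e^{-\eps})^{-1}$. Dividing by $M$ and integrating in $\gamma$ gives \eqref{eq:AB}. Hence $\theta(\gamma)\ge c(\gamma_*-\gamma)$.

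\emph{Step 2: stationary activity.} Give every neuron external kicks of strength $1$ at Poisson rate $\eps$. Let $L^\eps$ be the new generator, and put $h_t^\eps(\xi)=\E_\xi^\eps\ph(X_t(0))$ and $r_t(\eps)=h_t^\eps(\zero)$. Apply Proposition \ref{prop:transfer} conditionally on the kicks. It shows that $h_t^\eps$ is regular and nondecreasing in $\eps$, and that $D_zh_t^\eps$ and $B_zh_t^\eps$ are nonincreasing in $\eps$. As before, $h_t^\eps$ is nonincreasing in $\gamma$.

Since $r_t(\eps)$ is nondecreasing in $t$, we can define $M(\gamma,\eps)=\lim_tr_t(\eps)$. For every $t$ we have $r_t(\eps)\le M\le h_t^\eps(\one)$. The upper bound gives $M(\gamma,0+)\le\rho(\gamma)$. The lower bound gives $\liminf_{\eps\to0}M/\eps\ge\chi$, because $r_t'(0)=\int_0^t\sum_zh_{s,0}(e_z)\,ds$.

Let $X,Y$ be independent copies started from $\zero$, each with kick rate $\eps$. Their superposition is kicked at rate exactly $2\eps$. So the computation of Lemma \ref{lem:rep} applies to $h_{t-s}^{2\eps}(X_s\oplus Y_s)$, with the same error terms. We have
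$$(D_z+B_z)h_{t-s}^{2\eps}(X_s\oplus Y_s)\le(D_z+B_z)h_{t-s}^\eps(X_s),\qquad\E Y_s(z)\le Cr_t(\eps).$$
Using independence and then \eqref{eq:UB}, together with $Lh\le L^\eps h$, we get
\begin{align*}
2r_t(\eps)-r_t(2\eps)&\le Cr_t^2+Cr_t\int_0^t\E\Big[\sum_zU_zh_{t-s}^\eps(X_s)+L^\eps h_{t-s}^\eps(X_s)\Big]ds\\
&=Cr_t\,\big(r_t-\partial_\gamma r_t+t\,\partial_tr_t\big),
\end{align*}
where $r_t=r_t(\eps)$. Divide by $r_t$ and integrate over $[\gamma_1,\gamma_2]$. The function $t\mapsto\int r_t\,d\gamma$ is bounded and nondecreasing, so $t\,\partial_t\int r_t\,d\gamma\to0$ along some sequence $t\to\infty$. Passing to the limit gives \eqref{eq:AB}.

Thus $\rho(\gamma)\ge c(\gamma_*-\gamma)$, and $\gamma_*=\gamma_c$. For $\gamma<\gamma_c$, the number of spikes of a neuron in $[0,t]$, divided by $t$, is uniformly integrable for $t\ge1$ and has mean at least $\rho(\gamma)$ under $\P_\one$. So it does not tend to $0$ almost surely. This proves Items 1 and 2.

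\emph{Step 3: Item 3.} Take $\gamma=1$. Place disjoint adjacent cubes $\Lambda_j$, $j\in\Z$, of side $\lceil R/2\rceil$ along one axis. Neighbouring cubes are completely connected, and $|\Lambda_j|\ge6^{-d}\Delta$. Put $n_0=\lceil\Delta/W\rceil$ and $x_*=e^{-2\mu}(1-e^{-1})$. Call a neuron \emph{ready at $n$} if its only mark in $[n-1,n+1)$ is a proposal in $[n,n+1)$ with label at most $\ph(x_*)$. This has a probability $p>0$ that depends only on $\ph$ and $\mu$. A ready neuron that receives $n_0$ spikes in $[n-1,n)$ has potential at least $x_*$ at its proposal, and so it spikes.

For $j+n$ even and $n\ge1$, call $(j,n)$ open if $\Lambda_j$ contains $n_0$ neurons that are ready at $n$. These events are independent. For large $W$ we have $n_0\le p|\Lambda_j|/2$ and $|\Lambda_j|\ge6^{-d}W$, so their probability is close to $1$. Starting from $\one$, if $(j,n)$ is reached from level $1$ by an open oriented path, then $\Lambda_j$ emits at least $n_0$ spikes in $[n,n+1)$. Oriented site percolation with density close to $1$ is supercritical \citep{Durrett}. Hence $\rho(1)>0$ and $\gamma_c\ge1$.
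\end{proof}

\section{Proof of Theorem \ref{theo:3}}\label{sec:exp}

We take $\gamma\in[0,\bar\gamma]$. Until further notice, constants may depend on $\ph,\mu,d,W$, but not on $R$, $\gamma$ or time. The small parameter is $\kappa=\Delta^{-1/9}$. The interaction between two configurations is measured by
$$Q_s(\xi,\xi')=\langle\xi,\xi'\rangle+\langle\xi*k_s,\xi'*k_s\rangle+\int_0^s\langle\xi*k_u,\xi'*k_u\rangle\,du,\qquad Q_s(\xi)=Q_s(\xi,\xi),$$
where $\langle\cdot,\cdot\rangle$ is the scalar product of $\ell^2(\Z^d)$.

The first two lemmas show that decay of $k_t$ makes $(k_t)$ nearly a convolution semigroup. The third shows that such a family decays.

\begin{lem}\label{lem:lin}
Suppose that $m_t\le2e^{\bar\gamma}$ for $t\le s$. Then
\begin{equation}\label{eq:pair}
0\le\sum_y\big[h_{s,y}(\xi)+h_{s,y}(\xi')-h_{s,y}(\xi\oplus\xi')\big]\le CQ_s(\xi,\xi').
\end{equation}
For finitely supported $\xi$,
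\begin{equation}\label{eq:lin}
\|h_{s,\cdot}(\xi)-\ph(\xi)*k_s\|_1\le CQ_s(\xi),\qquad\Big|\sum_{i,y}U_ih_{s,y}(\xi)-m_s\|\ph(\xi)\|_1\Big|\le CQ_s(\xi).
\end{equation}
\end{lem}

\begin{proof}
The quantity $(D_z+B_z)h_{u,y}$ is largest at $\zero$, where it is at most $C(k_u+w*k_u)(y-z)$. Its sum over $y$ is therefore bounded. So \eqref{eq:pair} follows from Lemma \ref{lem:rep} and \eqref{eq:sub}, and each of its terms is nonnegative. By the definition of $\C_K$,
$$|h_{s,y}(xe_i)-\ph(x)k_s(y-i)|\le Cx^2k_s(y-i).$$
Hence, for any $\xi'\le\xi^i$,
$$\sum_y\big|h_{s,y}(\xi'\oplus\xi_ie_i)-h_{s,y}(\xi')-\ph(\xi_i)k_s(y-i)\big|\le CQ_s(\xi_ie_i,\xi).$$
Adding the coordinates of $\xi$ one at a time gives the first bound of \eqref{eq:lin}. Taking $\xi'=\xi^i$ and summing over $i$ gives the second.
\end{proof}

\begin{lem}\label{lem:mom}
Suppose that $m_t\le2$ and $\|k_t\|_\infty\le C_2(1+t)^{-9/4}$ for $t\le T$. Then, for $s,t\le T$ and finitely supported $\xi$,
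$$\E_\xi Q_s(X_t)\le CQ_s(\xi)+C\kappa\|\xi\|_1,\qquad\E_wQ_s(X_t)\le C\kappa,$$
where $C$ also depends on $C_2$.
\end{lem}

\begin{proof}
For $r,u\le T$,
\begin{equation}\label{eq:tri}
\|w*k_r*k_u\|_2^2\le C\min\{\Delta^{-1},(1+r+u)^{-9/4}\}.
\end{equation}
The right side, its integral in one variable, and its integral over $[0,\infty)^2$ are all at most $C\kappa$. In particular $Q_s(w)\le C\kappa$, so it is enough to prove the first claim.

Fix $u\le T$ and put $f=w*k_u$. Since $x\oplus y\le x+y$,
$$X_t*k_u\le\xi*k_u+\int_0^te^{-\mu(t-r)}f*N(dr).$$
The compensated integral has expected squared $\ell^2$ norm at most $C\|\xi\|_1\|f\|_2^2$. The expected squared norm of the compensator is at most $C\sup_{r\le t}\E\|f*\ph(X_r)\|_2^2$.

By \eqref{eq:sub}, the mean of $f*\ph(X_r)$ has norm at most $C\|\xi*k_u\|_2$. For its variance, consider the $\ell^2$-valued martingale $f*h_{r-v,\cdot}(X_v)$, $0\le v\le r$. By regularity, its jump has norm at most $CX_{v-}(i)\|f*k_{r-v}\|_2$ when $i$ leaks, and at most $C\|f*k_{r-v}\|_2$ when $i$ spikes. Since $\E\|X_v\|_1\le C\|\xi\|_1$, we obtain
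$$\E_\xi\|X_t*k_u\|_2^2\le C\|\xi*k_u\|_2^2+C\|\xi\|_1\Big(\|w*k_u\|_2^2+\int_0^T\|w*k_r*k_u\|_2^2\,dr\Big).$$
Add the cases $u=0$ and $u=s$ to the integral over $u\in[0,s]$, and use \eqref{eq:tri}.
\end{proof}

Write $\hat k_t(p)$ for the Fourier transform, where $p\in[-\pi,\pi]^d$, and let $|p|$ be the maximum norm.

\begin{lem}\label{lem:four}
Let $d\ge5$. There are $\eps_0\in(0,1)$ and $C_2$, depending only on $d$ and $C_1$, with the following property. Suppose that $m_t\le1+\eps_0$ for $t\le T$, that $\|k_{s+t}-k_s*k_t\|_1\le\eps_0$ for $s+t\le T$, and that $|\hat k_1(p)|\le1/2$ for $|p|\ge1$. Then $\|k_t\|_\infty\le C_2(1+t)^{-9/4}$ for $t\le T$.
\end{lem}

\begin{proof}
Choose an integer $q\ge2$ so large that $n=4q^2$ satisfies $4C_1q^{-d}\le n^{-9/4}$ and $2^{-n}\le q^{-d}/2$. This is possible because $d>9/2$. Choose $\eps_0$ such that $(1+\eps_0)^n\le2$ and $2n\eps_0\le q^{-d}/2$. For $nt\le T$ we have
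\begin{equation}\label{eq:pow}
|\hat k_{nt}|\le|\hat k_t|^n+2n\eps_0 .
\end{equation}

We claim that $|\hat k_{n^j}(p)|\le1/2$ whenever $|p|\ge q^{-j}$ and $n^j\le T$. The case $j=0$ is a hypothesis. Assume the claim for $j$, and let $n^{j+1}\le T$. Then \eqref{eq:pow} gives
\begin{equation}\label{eq:small}
|\hat k_{n^{j+1}}(p)|\le q^{-d}\qquad\text{for }|p|\ge q^{-j}.
\end{equation}
If $q^{-j-1}\le|p|<q^{-j}$, choose an integer $l\le q$ with $q^{-j}\le l|p|\le2q^{-j}$. As in Cram\'er's classical bound for characteristic functions, the inequality $1-\cos lx\le l^2(1-\cos x)$ gives, for $t=n^j$,
$$m_t^2-|\hat k_t(lp)|^2\le l^2\big(m_t^2-|\hat k_t(p)|^2\big).$$
Hence $|\hat k_t(p)|^2\le(1+\eps_0)^2(1-3/(4q^2))$. By \eqref{eq:pow}, $|\hat k_{nt}(p)|\le2e^{-3/2}+2n\eps_0\le1/2$. This proves the claim.

Now let $t\le T$ with $2n^J\le t<2n^{J+1}$ and $J\ge1$. Since $n+\dots+n^J\le t$, \eqref{eq:sub} and Fourier inversion give
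$$\|k_t\|_\infty\le2C_1^J\int\prod_{j=1}^J|\hat k_{n^j}(p)|\frac{dp}{(2\pi)^d}.$$
For $1\le i\le J$, the shell $q^{-i}\le|p|<q^{-i+1}$ has measure at most $q^{-d(i-1)}$. On it, $J-i$ of the factors are at most $q^{-d}$ by \eqref{eq:small}, and the others are at most $2$. So it contributes at most $2^Jq^{-d(J-1)}$. The same bound holds for the regions $|p|\ge1$ and $|p|<q^{-J}$. Therefore $\|k_t\|_\infty\le C(4C_1q^{-d})^J\le Cn^{-9J/4}$. For $t<2n$, use $\|k_t\|_\infty\le2$.
\end{proof}

\begin{prop}\label{prop:boot}
Let $d\ge5$ and $W\ph'(0)>\mu$. For $R$ large the following holds.
\begin{enumerate}
\item If $m_t\le1+\eps_0$ on $[0,T]$, then the hypotheses of Lemma \ref{lem:mom} hold, and $\|k_{s+t}-k_s*k_t\|_1\le C\kappa$ for $s+t\le T$. Moreover $g_t=W\ph'(0)m_t+O(\kappa)$ for $t\le T$.
\item We have $\gamma_c>0$, and $1/C_1\le m_t(\gamma_c)\le1+C\kappa$ for all $t$.
\item If $(1+t)|\gamma-\gamma_c|\le c$, then $|m_t(\gamma)-m_t(\gamma_c)|\le C(1+t)|\gamma-\gamma_c|$.
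\end{enumerate}
\end{prop}

\begin{proof}
For $t\le1$, Lemma \ref{lem:lin} applies for every $\gamma$, and gives $\|G_t-\ph'(0)w*k_t\|_1\le C/\Delta$. Insert this in \eqref{eq:kG} and use Gronwall's lemma. We obtain
\begin{equation}\label{eq:k1}
\hat k_1(p)=\exp\big(\ph'(0)\hat w(p)-\nu\big)+O(1/\Delta).
\end{equation}
As $R\to\infty$, $\hat w\to0$ uniformly on $|p|\ge1$. Since $\nu\ge1$, the last hypothesis of Lemma \ref{lem:four} holds for $R$ large.

\emph{Item 1.} Let $E(T')=\sup_{s+t\le T'}\|k_{s+t}-k_s*k_t\|_1$. This function is continuous and vanishes at $0$. By \eqref{eq:kG} and the Markov property,
$$k_{t+s}-k_t*k_s=\int_0^te^{-\nu u}\,\E_w\big[h_{s,\cdot}(X_{t-u})-\ph(X_{t-u})*k_s\big]\,du .$$
If $T'\le T$ and $E(T')\le\eps_0$, then Lemmas \ref{lem:four}, \ref{lem:mom} and \ref{lem:lin} give $E(T')\le C\kappa$. For $R$ large this is less than $\eps_0$. By continuity $E(T)\le C\kappa$, and Lemma \ref{lem:four} applies on $[0,T]$. The estimate for $g_t$ is \eqref{eq:lin} with $\xi=w$.

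\emph{Item 2.} On $(\gamma_c,\bar\gamma]$ the function $A(\gamma)=\sup_tm_t(\gamma)$ is finite and continuous, because $m_t\to0$ locally uniformly in $\gamma$. Also $A(\bar\gamma)=1$. If $A\le1+\eps_0$, then Item 1 gives $A^2\le A+C\kappa$. Hence $A\le1+C\kappa<1+\eps_0$. By continuity this bound holds on all of $(\gamma_c,\bar\gamma]$, and so at $\gamma_c$. If $\gamma_c$ were $0$, it would contradict \eqref{eq:k1} at $p=0$, since $W\ph'(0)>\mu$. The lower bound is \eqref{eq:mlow}.

\emph{Item 3.} We have
\begin{equation}\label{eq:russo}
-\partial_\gamma g_t=\int_0^t\E_w\sum_{i,y}U_ih_{t-s,y}(X_s)\,ds .
\end{equation}
By \eqref{eq:sub} and \eqref{eq:kG}, it follows that $|\partial_\gamma m_t|\le C(1+t)\sup_{s\le t}m_s^2$. Integrate from $\gamma_c$. The supremum remains below $3$ as long as $(1+t)|\gamma-\gamma_c|\le c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:3}]
\emph{Step 1: mean size.} Let $\gamma\in(\gamma_c,\bar\gamma]$, and let $T$ be the first time at which $m_T(\gamma)=1/(2C_1)$. Since $m_{t+T}\le m_t/2$ and $m_t\le2$, we have $\chi(\gamma)\asymp T$. Item 3 of Proposition \ref{prop:boot} gives $1+T\ge c/(\gamma-\gamma_c)$.

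For all leak rates in $[\gamma_c,\gamma]$, both $m_s$ and $g_s$ are bounded below on $[0,T]$. So \eqref{eq:russo}, \eqref{eq:lin} and Lemma \ref{lem:mom} give, for $R$ large,
$$-\partial_\gamma g_T\ge\int_0^T(g_sm_{T-s}-C\kappa)\,ds\ge cT .$$
Since $g_T(\gamma_c)\le C$, we get $T\le C/(\gamma-\gamma_c)$. Thus $\chi(\gamma)\asymp(\gamma-\gamma_c)^{-1}$ as $\gamma\downarrow\gamma_c$.

\emph{Step 2: firing rate.} Let $\gamma\le\gamma_c$ and $T\ge1$. Suppose that $m_t\le1+\eta$ on $[0,T]$, where $\eta\le\eps_0$ will be chosen below. Recall that $m_t\ge1/C_1$. Let $Y$ be the process started from the constant configuration $b\one$, with $b=b_0/T$. Apply \eqref{eq:lin} and Lemma \ref{lem:mom} to $b1_\Lambda$, divide by $|\Lambda|$, and let the cube $\Lambda$ increase to $\Z^d$. For $s,u\le T$ this gives
\begin{equation}\label{eq:Y}
|\E\ph(Y_s(0))-\ph(b)m_s|\le Cb_0b,\qquad\E[Y_s(0)Q_u(e_0,Y_s)]\le C(b_0+\kappa)b .
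\end{equation}
For small $b_0$ we get $\E Y_s(0)\asymp b$. In particular $\rho_T(\gamma_c)\ge c/T$.

For the upper bounds, we show that this weak background damps any additional activity. Let $v(x)$ be the probability that a neuron without input, started at $x$, ever spikes. Then $v(x)\asymp x$ and $v(x)=\ph(x)/\nu+O(x^2)$. The function $\tilde h_{t,y}(\xi)=\E_\xi v(X_t(y))$ is the probability that $y$ spikes after time $t$ when all synapses are switched off at time $t$. So it is regular by Proposition \ref{prop:transfer}. As $\tilde h\asymp h$, it satisfies \eqref{eq:pair}, with the same proof. We claim that, for suitable constants $b_0,\eta,c_0,T_0>0$, for $R$ large and $T\ge T_0$,
\begin{equation}\label{eq:damp}
\Gamma(x):=\sum_y\big[\tilde h_{T,y}(b\one\oplus xe_0)-\tilde h_{T,y}(b\one)\big]\le(1-c_0)v(x),\qquad x\in[0,1].
\end{equation}
Let $X$ start from $xe_0$, independently of $Y$. The lower bound in Lemma \ref{lem:rep} gives
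$$\Gamma(x)\le\E\|v(X_T)\|_1-\int_{T/2}^T\sum_z\E\Big[X_s(z)Y_s(z)\sum_yD_z\tilde h_{T-s,y}(X_s\oplus Y_s)\Big]ds .$$

Consider the first term. By \eqref{eq:k1} and $m_1\le1+\eta$, we have $W\ph'(0)/\nu\le1+C(\eta+\kappa)$. So for $t\le T$,
$$\E_w\|v(X_t)\|_1=g_t/\nu+O(\kappa)\le1+C(\eta+\kappa).$$
Conditioning on the first spike of $X$ shows that the first term is at most $(1+C(\eta+\kappa))v(x)$.

Consider the integrand, and write $u=T-s$. By \eqref{eq:pair}, $\sum_yD_z\tilde h_{u,y}(\xi)\ge c-CQ_u(e_z,\xi)$ for every $\xi$. So the integrand is at least
$$c\,\E\|X_s\|_1\,\E Y_s(0)-C\,\E Q_u(X_s)\,\E Y_s(0)-C\,\E\|X_s\|_1\,\E[Y_s(0)Q_u(e_0,Y_s)].$$
Here $\E\|X_s\|_1\asymp x$. Conditioning on the first spike, and using $Q_u(e_0)\le C$ and Lemma \ref{lem:mom}, we get $\E Q_u(X_s)\le Cx(e^{-\mu T}+\kappa)$. With \eqref{eq:Y}, the integrand is at least $xb(c-Cb_0-C\kappa-Ce^{-\mu T})$. Fix $b_0$ small and $T_0$ large. For $R$ large the integral is then at least $c'b_0v(x)$, with $c'$ independent of $\eta$. Finally take $\eta$ and $\kappa$ small compared with $b_0$. This proves \eqref{eq:damp}.

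Let $\tilde\rho_t=\E_\one v(X_t(0))$, so that $\tilde\rho_t\asymp\rho_t$. By regularity,
$$\tilde h_{T,0}(\xi)\le\tilde h_{T,0}(b\one)+\sum_i\big[\tilde h_{T,0}(b\one\oplus\xi_ie_i)-\tilde h_{T,0}(b\one)\big].$$
Take $\xi=X_t$ under $\P_\one$. Translation invariance and \eqref{eq:damp} give
\begin{equation}\label{eq:rec}
\tilde\rho_{t+T}\le C/T+(1-c_0)\tilde\rho_t .
\end{equation}
For $R$ large, Proposition \ref{prop:boot} allows every $T\ge T_0$ at $\gamma_c$. Iterate \eqref{eq:rec} $l$ times with $T=t/l$, where $(1-c_0)^l\le1/4$. This gives $\tilde\rho_{2t}\le C/t+\tilde\rho_t/4$ for large $t$, so $t\rho_t(\gamma_c)$ is bounded. For $\gamma$ slightly below $\gamma_c$, Proposition \ref{prop:boot} allows $T=c/(\gamma_c-\gamma)$. Letting $t\to\infty$ in \eqref{eq:rec} gives $\rho(\gamma)\le C(\gamma_c-\gamma)$. The lower bound is in Theorem \ref{theo:2}.

From now on $R$ is fixed, and constants may depend on it.

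\emph{Step 3: upper bound on the size.} Observe the avalanche until its $n$th spike, recording the spikes and the leaks of neurons with positive potential. There are at most $1+\Delta(S\wedge n)$ such leaks. Let $|\gamma-\gamma_c|\le\gamma_c/2$. The relative entropy of the law of this record at $\gamma_c$, with respect to its law at $\gamma$, is the expected number of such leaks multiplied by $\log(\gamma_c/\gamma)-1+\gamma/\gamma_c$. Relative entropy dominates the squared Hellinger distance. Hence
\begin{equation}\label{eq:ent}
\Big(\P^\gamma_{e_0}(S\ge n)^{1/2}-\P^{\gamma_c}_{e_0}(S\ge n)^{1/2}\Big)^2\le C(\gamma-\gamma_c)^2\big(1+\E_{e_0}^{\gamma_c}(S\wedge n)\big).
\end{equation}
Put $A_n=\max_{j\le n}\sqrt j\,\P_{e_0}^{\gamma_c}(S\ge j)$, so that $\E_{e_0}^{\gamma_c}(S\wedge n)\le2A_n\sqrt n$. For each $j\le n$, use \eqref{eq:ent} with $j$ in place of $n$ and $\gamma=\gamma_c+\delta/\sqrt j$. Markov's inequality and Step 1 give $A_n\le C/\delta+C\delta^2(1+A_n)$. For small $\delta$ this bounds $A_n$ uniformly in $n$.

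For $\gamma<\gamma_c$, \eqref{eq:ent} now gives $\theta(\gamma)\le Cn^{-1/2}+C(\gamma_c-\gamma)^2n^{1/2}$. Optimizing over $n$ yields $\theta(\gamma)\le C(\gamma_c-\gamma)$. The lower bound is again in Theorem \ref{theo:2}.

\emph{Step 4: upper bound on the duration.} Let $\gamma=\gamma_c$ and $\pi(t)=\P_{e_0}(\zeta>t)$. The size $S$ is a unit Poisson process evaluated at $\int_0^\infty\|\ph(X_s)\|_1ds$. So Step 3 implies
$$\P_{e_0}\Big(\int_0^\infty\|X_s\|_1ds\ge y\Big)\le Cy^{-1/2}.$$
Let $\tau$ be the first time from $2t$ on at which $\|X\|_1\le\delta t$. Then $\P(\tau>3t)\le C/(\sqrt\delta\,t)$. If there is no spike after time $t$, then $\|X_\tau\|_1\le e^{-\mu t}\|X_t\|_1$. Therefore
$$\E[\|X_\tau\|_1;\tau\le3t]\le\delta t\,\pi(t)+Ce^{-\mu t}.$$
By regularity, $\P_\xi(\zeta>t)\le C\|\xi\|_1\pi(t)$. The strong Markov property at $\tau$ gives
$$\pi(4t)\le\frac C{\sqrt\delta\,t}+C\delta t\,\pi(t)^2+Ce^{-\mu t}.$$
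If $\pi(t)\le A/t$, the choice $\delta=A^{-4/3}$ gives $\pi(4t)\le C(A^{2/3}+1)/t$. For large $A$ this is at most $A/(4t)$. By induction, starting from $t\in[1,4]$, we have $\pi(t)\le A/t$ for all $t\ge1$.

\emph{Step 5: lower bounds.} Let $Z$ be the number of spikes of the critical avalanche in $(t,2t]$, where $t\ge1$. Since $m_s\asymp1$, we have $\E Z\asymp t$. By regularity, the martingale of conditional expectations of $Z$ jumps by at most $CtX_{s-}(i)$ when $i$ leaks, and by at most $Ct$ when $i$ spikes. Since $\E\|X_s\|_1\le C$, this gives $\E Z^2\le Ct^3$. Hence $\pi(t)\ge(\E Z)^2/\E Z^2\ge c/t$.

By Step 4, $\E[Z;Z<\delta t^2]\le\delta t^2\pi(t)\le\frac12\E Z$ for a small constant $\delta$. The Cauchy--Schwarz inequality then gives $\P(Z\ge\delta t^2)\ge c/t$. Taking $t=\sqrt{n/\delta}$, we conclude that $\P_{e_0}(S\ge n)\ge cn^{-1/2}$.
\end{proof}

\section{Discussion of the case $\mu=0$ and of additive synapses}\label{sec:disc}

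The proof of Proposition \ref{prop:transfer} uses the reset and the boundedness of the rates, but not the form of the decay or of the kicks. Also, (M) is necessary for its first conclusion, as a network with one neuron shows. So (M) is an exact criterion, and it explains why the rate chosen by \citet{FGGL} is special.

\begin{prop}
Consider integer potentials, unit additive kicks, $\mu=0$ and any $\gamma\ge0$. Let $\ph$ be bounded, with $\ph(0)=0<\ph(1)$. Then (M) holds if and only if $\ph$ is constant on the positive integers.
\end{prop}

\begin{proof}
The mean response to $n$ kicks at time $0$ is $\ph(n)e^{-(\gamma+\ph(n))t}$. Monotonicity at $t=0$ gives $\ph(n+1)\ge\ph(n)>0$ for $n\ge1$. Monotonicity as $t\to\infty$ then gives equality. Conversely, if $\ph$ is constant on the positive integers, common marks preserve the order of the indicators $1_{\{X_t>0\}}$.
\end{proof}

The same computation shows that the monotonicity in Theorem \ref{theo:1} is false for $\mu=0$. Our method does not decide whether a single critical value exists in that case.

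With fast decay, saturation of the synapses is not needed for monotonicity. Let potentials take values in $[0,\infty)$, and replace $\oplus$ by $+$ in \eqref{eq:gen}. For $\gamma=0$ this is the type of dynamics studied by \citet{DO} and \citet{LM}.

\begin{prop}
Let $\ph\in C^2([0,\infty))$ be bounded and nondecreasing, with $\ph(0)=0$. Suppose that $0\le\ph''+a\ph'\le Ae^{-ax}$ for some $a>0$ and $A\ge0$, and that $\mu a\ge2\|\ph'\|_\infty+A/a$. Then, for additive synapses on any network of bounded degree and every increasing local $F$, $\E_\xi F(N)$ is nondecreasing in $\xi$ and nonincreasing in $\gamma$. In particular, for given $\xi$ and $i$, the leak rates at which $i$ spikes infinitely often with positive probability form an initial interval of $[0,\infty)$, possibly empty.
\end{prop}

\begin{proof}
It suffices to check (M), since the first paragraph of the proof of Theorem \ref{theo:1} then applies unchanged. Consider the cone of $f\in C^2$ such that $f'(0)\ge0$ and $H:=f''+af'\ge0$. Equivalently, $e^{ax}f'(x)$ is nonnegative and nondecreasing. This cone contains $\ph$ and is stable under the shifts caused by kicks.

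Between kicks, the leak marks only multiply $f'$ by a positive constant, so we may take $\gamma=0$. In backward time, $\partial_sf=-\mu xf'-\ph\,(f-f(0))$. Hence $\partial_sf'(0)=-\mu f'(0)$, and along characteristics
$$(\partial_s+\mu x\partial_x+2\mu+\ph)H=(\mu a-2\ph')f'-(\ph''+a\ph')(f-f(0)).$$
Substitute $e^{ay}f'(y)=f'(0)+\int_0^ye^{az}H(z)\,dz$. The right side at $x$ becomes a linear expression in $f'(0)$ and $e^{az}H(z)\,dz$, $z\le x$. Its coefficients are at least $e^{-ax}(\mu a-2\|\ph'\|_\infty-A/a)\ge0$. Picard iteration on each interval $[0,x]$ shows that $H$ stays nonnegative. So the cone is invariant, and (M) follows.
\end{proof}

The proposition applies to $\ph(x)=1-e^{-x}$ as soon as $\mu\ge2$. For large $\mu$ it also applies to $\tanh x$, and to any logistic sigmoid shifted vertically so that it vanishes at rest. We do not claim Theorems \ref{theo:2} and \ref{theo:3} for additive synapses, because our proof of (S) uses the reversal potential.

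\end{document}
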